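# A Binomial Comparison Theorem and the Minimax Rate for Halfspace Depth

Claude

*Autonomous unpublished manuscript*

Let $d$ be the halfspace depth of a fixed point under an arbitrary distribution on $\mathbb R^p$, and let $K_n/n$ be its depth in an iid sample of size $n$. The count $K_n$ is stochastically smaller than a Binomial $Bi(n,d)$ variable. We prove that $K_n+6\sqrt{pnd}$ is larger than that variable in the Laplace transform order. This bounds the bias and gives finite-sample confidence intervals without regularity conditions. Over the distributions with $d\le\alpha\le1/2$, the minimax mean absolute error has order $\min\{\alpha,\sqrt{p\alpha/n}\}$ for all $n$, $p$ and $\alpha$, and the sample depth attains this order. Earlier bounds contain a logarithmic factor, which is unavoidable for general Vapnik–Chervonenkis classes. The same proof shows that minimizing the training error and then maximizing the margin learns halfspaces at the optimal agnostic rate. It also removes the logarithm from the feasibility bound for random convex programs with optimally discarded constraints.

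*AMS subject classifications:* 62G15, 62H12, 62C20, 68Q32.

*Key words and phrases:* halfspace depth; bias; confidence interval; influential observation; minimax rate; Helly's theorem.

## 1. INTRODUCTION

The halfspace depth [22] of a point is the least probability $d$ of a closed halfspace containing it. It is estimated by $K_n/n$, where $K_n$ is the least number of observations in such a halfspace. After a change of variables, $K_n$ is also the least number of training errors of a linear classifier. Small values of $d$ are of particular interest, because they correspond to outlying points and to accurate classifiers.

Romanazzi [20] studied the effect of single observations on $K_n$. He described $K_n$ as a minimum of correlated Binomial counts, showed that it is biased downwards, and found by simulation that the interval based on one Binomial count undercovers. His evaluation of the bias is asymptotic and requires a smooth distribution with a unique optimal halfspace. This leaves three questions. How far can the minimum fall below a single count? Which interval is valid? Can a corrected estimator do better?

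We answer them, up to absolute constants, in the distribution-free setting. If $B\sim Bi(n,d)$, then for every distribution on $\mathbb R^p$, every $n$ and every $\lambda>0$,

$$Ee^{-\lambda B}\le Ee^{-\lambda K_n}\le e^{6\lambda\sqrt{pnd}}\,Ee^{-\lambda B}.\tag{1}$$

Thus the Chernoff bounds for one count apply to the minimum after a fixed allowance for bias. A matching lower bound shows that no estimator improves the worst-case order of the error.

For $nd\ge p$, the best earlier bounds known to us give a bias of order at most $\sqrt{pd\ell/n}$. Here $\ell=\log(e/d)$ if one uses Vapnik–Chervonenkis (VC) theory [16], and $\ell=\log(e\,nd/p)$ if one uses the theory of discarded constraints [6, 7]. Both factors diverge when $d\to0$ and $nd/p\to\infty$. No argument based only on the VC dimension can remove the logarithm.

Our argument is based on influence. The solution of a feasible convex program in $\mathbb R^p$ is determined by at most $p$ constraints, so it often survives random deletion of observations. We use this fact on a sequence of scales. The resulting theorem covers arbitrary closed convex constraints, for which the VC dimension may be infinite.

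Section 2 gives the definitions and Section 3 proves the general comparison theorem. Section 4 applies it to depth values, optimal halfspaces and depth regions, and proves the lower bound. Examples follow in Section 5, and related work is discussed in Section 6. The Appendix treats random convex programs.

## 2. HALFSPACE DEPTH AND INFLUENTIAL OBSERVATIONS

Let $X_1,\dots,X_n$ be iid with distribution $F$ and empirical distribution $\hat F_n$. We write $N(A)$ for the number of observations in a set $A$.

**Definition 1.** The halfspace depth $d_{HS}(x;F)$ is the infimum of $F(H)$ over the closed halfspaces $H\subset\mathbb R^p$ containing $x$. A halfspace attaining the infimum is *optimal*. For $\alpha>0$, the depth region is the compact convex set $D_{HS}(\alpha;F)=\{x:d_{HS}(x;F)\ge\alpha\}$. We put $K_n=n\,d_{HS}(x;\hat F_n)$.

More generally, let $\{H_u,\ u\in\Theta\}$ be a nonempty family of subsets of any sample space. In a *list* of points, repetitions are allowed and order is ignored. A finite list is *avoidable* if some $H_u$ contains none of its points.

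**Definition 2.** A *rule of order* $p\ge1$ assigns to every avoidable list $S$ an index $\sigma(S)\in\Theta$ with two properties.

(i) No point of $S$ lies in $H_{\sigma(S)}$.

(ii) There is a sublist $S_0$ of $S$ with at most $p$ points, called a *basis*, such that $\sigma(S')=\sigma(S)$ for every finite list $S'$ which contains $S_0$ and has no point in $H_{\sigma(S)}$.

Observations outside a basis therefore have no influence on $\sigma(S)$. This property is familiar from LP-type problems [11, 18] and stable sample compression [3]. A *sample solution* is an index $\hat u=\sigma(S)$, where $S$ is an avoidable sublist of the sample, chosen in any way after seeing the data. We abbreviate

$$V(u)=F(H_u),\qquad N(u)=N(H_u).$$

The set $\{(u,z):z\in H_u\}$, the rule and the choice of $S$ are assumed measurable throughout.

To construct rules, let $U\subset\mathbb R^p$ be nonempty, closed and convex. Let $f$ be a continuous convex function on $U$ with bounded sublevel sets. Write $u\prec w$ if $(f(u),u_1,\dots,u_p)$ lexicographically precedes $(f(w),w_1,\dots,w_p)$. Every nonempty closed subset of $U$ has a least point in this order.

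**PROPOSITION 1.** *Let $H_u=\{z:u\notin C(z)\}$, where each $C(z)\subset\mathbb R^p$ is closed and convex. Let $\Theta$ be $U$ or a nonempty set of the form $\{u\in U:u\prec u^*\}$. Taking $\sigma(S)$ to be the least point of $U\cap\bigcap_{z\in S}C(z)$ defines a rule of order $p$.*

*Proof.* If $S$ is avoidable, the intersection meets $\Theta$, so its least point $u$ lies in $\Theta$. Property (i) is clear. The set $L=\{w\in U:w\prec u\}$ is convex, and $L\cap\bigcap_{z\in S}C(z)$ is empty. By Helly's theorem, some $p+1$ or fewer of these sets already have empty intersection. One of them must be $L$, since the others contain $u$. The remaining ones give a basis. ∎

For the depth of $x$ we take $\Theta=U=\mathbb R^p$, $f(u)=\|u\|$ and

$$H_u=\{z:u^T(z-x)<1\}.\tag{2}$$

A list is now avoidable exactly when its convex hull omits $x$. The rule is Borel measurable and gives the separating direction of largest margin.

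Each $H_u$ includes a closed halfspace containing $x$. Hence $V(u)\ge d_{HS}(x;F)$ and $N(u)\ge K_n$. Conversely, the observations outside an $\hat F_n$-optimal halfspace form an avoidable list. It follows that

$$N(\sigma(S))=K_n\quad\text{for every longest avoidable sublist $S$ of the sample.}\tag{3}$$

## 3. COMPARISON WITH THE BINOMIAL DISTRIBUTION

In this section $\{H_u\}$ is any family with a rule of order $p$.

3.1. *Random deletion.* A Poisson sample of intensity $mF$ consists of a Poisson number, with mean $m$, of iid points from $F$. Given $u\in\Theta$, draw such a sample, delete its points in $H_u$ and apply $\sigma$. Call the result $T_mu$.

Fix $b>0$. Let $\pi$ be the distribution of $\sigma(Y)$, restricted to the event that $Y$ is avoidable, where $Y$ is a Poisson sample of intensity $bF$. The measure $\pi$ has mass at most one and does not depend on $u$.

**LEMMA 1.** *For $m\ge b$, $u\in\Theta$ and measurable $g\ge0$,*

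$$E\Big[g(T_mu)\,e^{(m-b)F(H_{T_mu}\setminus H_u)}\Big]\le(m/b)^p\,e^{bV(u)}\int g\,d\pi .$$

*Proof.* Let $Y$ be the sample defining $T_mu$. Mark each of its points independently with probability $b/m$. The marked and unmarked points form independent Poisson samples $Y'$ and $Y''$, of intensities $bF$ and $(m-b)F$. Put $w=\sigma(Y'\setminus H_u)$, and let $\mathcal E$ be the event that $Y''$ has no point in $H_w\setminus H_u$.

Given $Y$, a chosen basis of $Y\setminus H_u$ is entirely marked with probability at least $(b/m)^p$. In that case $w=T_mu$ and $\mathcal E$ occurs. The expectation in the statement is therefore at most

$$(m/b)^pE\Big[g(w)\,e^{(m-b)F(H_w\setminus H_u)}1_{\mathcal E}\Big]=(m/b)^pEg(w),$$

where the equality follows by conditioning on $Y'$.

The event that $Y'$ has no point in $H_u$ is independent of $w$ and has probability $e^{-bV(u)}$. On it, $Y'$ is avoidable and $w=\sigma(Y')$. Hence $e^{-bV(u)}Eg(w)\le\int g\,d\pi$. ∎

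The second lemma concerns solutions computed from the data. For a measurable set $A$ and $\lambda>0$, put

$$Z_\lambda(A,u)=\int e^{\lambda(1_A-1_{H_u})}\,dF,\qquad M_\lambda(A,u)=\frac{e^{\lambda(N(A)-N(u))}}{Z_\lambda(A,u)^n}.$$

For nonrandom $A$ and $u$ we have $EM_\lambda(A,u)=1$.

**LEMMA 2.** *Let $0<b\le n/4$, let $A$ be nonrandom, and suppose that $\lambda\le1$ or $A=\emptyset$. Every sample solution satisfies*

$$E\big[M_\lambda(A,\hat u)\,e^{-2bV(\hat u)}\big]\le(e^{2\lambda}n/b)^p.$$

*Proof.* Put $\theta=b/n$ and

$$\phi_u=(1-\theta V(u))\,e^{\lambda(1_A-1_{H_u})}/Z_\lambda(A,u).$$

Since $e^{-\lambda}\le Z_\lambda(A,u)\le e$, we have $\phi_u\le e^{2\lambda}$ everywhere and $\phi_u\ge3/(4e)>\theta$ outside $H_u$. Hence

$$h_u=(\phi_u-\theta1_{H_u^c})/(1-\theta)$$

is nonnegative, and $\int h_u\,dF=1$.

Put each index $i\le n$ in a set $R$ with probability $\theta$, independently of the other indices and of the data. Write $X_R=(X_i)_{i\in R}$. Let

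$$Q=\prod_{i\notin R}h_{\sigma(X_R)}(X_i)$$

if $X_R$ is avoidable, and $Q=0$ otherwise. Conditioning on $R$ and $X_R$ gives $EQ\le1$.

Now condition on the whole sample, and let $I$ index a basis of the list defining $\hat u$. If $R\supset I$ and $X_R$ has no point in $H_{\hat u}$, then $\sigma(X_R)=\hat u$. Summing over these sets $R$ gives

$$\begin{aligned}E(Q\mid X_1,\dots,X_n)&\ge\theta^{|I|}\prod_{i\notin I}\big\{\theta1_{H_{\hat u}^c}(X_i)+(1-\theta)h_{\hat u}(X_i)\big\}\\&=\theta^{|I|}\prod_{i\notin I}\phi_{\hat u}(X_i)\ \ge\ (\theta e^{-2\lambda})^p\prod_{i=1}^n\phi_{\hat u}(X_i).\end{aligned}$$

The last product equals $(1-\theta V(\hat u))^nM_\lambda(A,\hat u)$, and $(1-\theta V(\hat u))^n\ge e^{-2bV(\hat u)}$. ∎

3.2. *The comparison theorem.* Let $d$ be any number with $0\le d\le\inf_\Theta V$. Put

$$\mu=nd,\qquad \Delta(u)=n(V(u)-d)\ge0,\qquad B\sim Bi(n,d).$$

**THEOREM 1.** *For a rule of order $p$, every sample solution $\hat u$ has the following properties.*

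(a) *For all $\lambda>0$, $\ Ee^{-\lambda N(\hat u)}\le e^{6\lambda\sqrt{p\mu}}\,Ee^{-\lambda B}$.*

(b) *For each $t>0$, with probability at least $1-e^{-t}$,*

$$\tfrac12\Delta(\hat u)\le N(\hat u)-\mu+6\sqrt{p\mu}+\sqrt{2t\mu}+5p+t.$$

The proof moves from $\hat u$ to less data-dependent indices by applying $T_m$ with decreasing $m$. Each move adds little probability to the current set, although it may remove a great deal. Removed probability contributes a favourable drift, because $V$ never falls below $d$.

*Proof. Step 1: small $\mu$.* Suppose $\mu<36p$. Then $6\sqrt{p\mu}\ge\mu$, so the right side of (a) is at least one by Jensen's inequality.

For (b), apply Lemma 2 with $A=\emptyset$, $\lambda=1$ and $b=n/16$. Since $1-e^{-1}-1/8>1/2$,

$$E\exp\{nV(\hat u)/2-N(\hat u)\}\le(16e^2)^p\le e^{5p}.$$

Markov's inequality and $\Delta\le nV$ give (b).

*Step 2: reduction.* From now on let

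$$r=\sqrt{\mu/p}\ge6,\qquad b=n/r^2.$$

Then $\sqrt{p\mu}=pr$ and $bV(u)=p+\Delta(u)/r^2$. Define

$$\psi(\lambda)=-\lambda^{-1}\log Ee^{-\lambda B},\qquad c(\lambda)=(1-e^{-\lambda})/\lambda.$$

With $d_y=de^{-y}/(1-d+de^{-y})$, we have $\psi(\lambda)=n\int_0^1d_{\lambda y}\,dy$. The derivative of $d_y$ is $-d_y(1-d_y)\in[-d,0]$. Thus

$$\psi(0+)=\mu,\qquad-\mu/2\le\psi'\le0.\tag{4}$$

The function $v\mapsto-\log(1-v(1-e^{-\lambda}))$ has derivative at least $1-e^{-\lambda}$. Therefore

$$-n\log Z_\lambda(\emptyset,u)\ge\lambda\{\psi(\lambda)+c(\lambda)\Delta(u)\}.\tag{5}$$

Put $W_\lambda=N(\hat u)-\Delta(\hat u)/2$ for $\lambda\le1$, and $W_\lambda=N(\hat u)$ for $\lambda>1$. We shall prove that

$$E\exp\{\lambda(\psi(\lambda)-W_\lambda)\}\le e^{3\lambda pr}\qquad\text{for }\lambda\ge6/r.\tag{6}$$

For $\lambda<6/r$, (4) gives $\psi(\lambda)-\psi(6/r)\le3pr$. By Jensen's inequality, (6) then holds for every $\lambda>0$ with 6 in place of 3. This implies (a).

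It also implies, for each $\lambda\le1$, that with probability at least $1-e^{-t}$,

$$W_\lambda\ge\mu-6pr-\lambda\mu/2-t/\lambda.$$

The choice $\lambda=\min\{1,\sqrt{2t/\mu}\}$ gives (b). It remains to prove (6). Write $\lambda=s/r$, where $s\ge6$.

*Step 3: the case $r\le4s^2$.* Lemma 2 with $A=\emptyset$, together with (5), gives

$$E\exp\big\{\lambda(\psi(\lambda)-N(\hat u))+(1-e^{-\lambda}-2r^{-2})\Delta(\hat u)\big\}\le e^{p(2+2\lambda+2\log r)}.$$

The coefficient of $\Delta(\hat u)$ is positive if $\lambda>1$. It is at least $\lambda/2$ if $\lambda\le1$, because then $1-e^{-\lambda}\ge0.63\lambda$ and $2r^{-2}\le\lambda/18$. The exponent on the right, divided by $\lambda pr$, is

$$\frac2r+\frac{2+2\log r}{s}\le\frac13+\frac{2+2\log(4s^2)}{s}<3.$$

This proves (6) in the present case.

*Step 4: the chain, when $r>4s^2$.* For $j\ge1$ put $s_j=2^{j+1}s^2$ and $\lambda_j=s_j/r$. Let $J\ge1$ be the last index with $\lambda_J\le1$, so that $\lambda_J>1/2$. Define $\lambda_0=s_0/r$ by

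$$\sum_{j=0}^J1/\lambda_j=1/\lambda.\tag{7}$$

Since $\sum_{j\ge1}1/s_j\le1/(2s^2)$, we have $s\le s_0\le s+6/11$. Put

$$m_j=b+n(2\cosh\lambda_j-2)\quad(1\le j\le J),\qquad m_{J+1}=e^2n.$$

We have $s_j\ge144$ for $j\ge1$, and $2\cosh y-2\le1.09y^2$ on $[0,1]$. Together with $r<2s_J$, this gives

$$m_j/b\le1.1s_j^2,\qquad m_{j+1}/b\le30s_j^2\qquad(1\le j\le J).\tag{8}$$

Set $u_{J+1}=u_J=\hat u$ and $u_{j-1}=T_{m_j}u_j$ for $j=J,\dots,1$. The Poisson samples used are independent of each other and of the data. Write $\Delta_j=\Delta(u_j)$ and $c_j=c(\lambda_j)$, and define

$$\begin{aligned}\xi_0&=\psi(\lambda_0)-N(u_0)+c_0\Delta_0,\\ \xi_j&=N(u_{j-1})-N(u_j)+c_j(\Delta_j-\Delta_{j-1}),\qquad1\le j\le J.\end{aligned}$$

By (5), $e^{\lambda_0\xi_0}$ would have mean at most one if $u_0$ were nonrandom. Lemma 1, applied conditionally on the data and $u_1$, therefore gives

$$E\exp\{\lambda_0\xi_0-bV(u_1)\}\le(m_1/b)^p.\tag{9}$$

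For the other terms, direct calculation shows that

$$Z_{\lambda_j}(H_w,u)=1+(2\cosh\lambda_j-2)F(H_w\setminus H_u)-\lambda_jc_j\{V(u)-V(w)\}.$$

Using $\log(1+y)\le y$, we obtain

$$e^{\lambda_j\xi_j}\le M_{\lambda_j}(H_{u_{j-1}},u_j)\,e^{(m_j-b)F(H_{u_{j-1}}\setminus H_{u_j})}.$$

Given the data and $u_j,\dots,u_J$, Lemma 1 thus bounds the conditional mean of $e^{\lambda_j\xi_j-bV(u_j)}$ by

$$(m_j/b)^p\int M_{\lambda_j}(H_w,u_j)\,\pi(dw).$$

If $j<J$, apply Lemma 1 again, to $u_j=T_{m_{j+1}}u_{j+1}$, and use $EM_{\lambda_j}(H_w,u)=1$ for fixed $w$ and $u$. If $j=J$, apply Lemma 2 for each $w$. In both cases,

$$E\exp\{\lambda_j\xi_j-bV(u_j)-2bV(u_{j+1})\}\le(m_jm_{j+1}/b^2)^p.\tag{10}$$

*Step 5: summation.* Put

$$\begin{aligned}\Gamma_0&=\lambda_0^{-1}\{bV(u_1)+p\log(m_1/b)\},\\ \Gamma_j&=\lambda_j^{-1}\{bV(u_j)+2bV(u_{j+1})+p\log(m_jm_{j+1}/b^2)\},\qquad 1\le j\le J.\end{aligned}$$

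Inequalities (9) and (10) say that $Ee^{\lambda_j(\xi_j-\Gamma_j)}\le1$. By (7) and Hölder's inequality,

$$E\exp\Big\{\lambda\sum_{j=0}^J(\xi_j-\Gamma_j)\Big\}\le1.\tag{11}$$

Summation by parts gives

$$\sum_{j=0}^J\xi_j=\psi(\lambda_0)-N(\hat u)+\sum_{j=0}^{J-1}(c_j-c_{j+1})\Delta_j+c_J\Delta_J.$$

Substitute $bV=p+\Delta/r^2$ in $\sum\Gamma_j$. The term $\Delta_0$ does not occur. Each of $\Delta_1,\dots,\Delta_J$ has total coefficient at most $3/(r^2\lambda)\le1/(2r)$, by (7).

These terms are absorbed by those of $\sum\xi_j$. Indeed, on $[0,1]$ we have $c\ge0.63$ and $-c'\ge1-2/e>1/4$. Hence

$$c_0\ge c_1,\qquad c_j-c_{j+1}\ge\frac{\lambda_j}4\ge\frac{36}r\quad(1\le j<J),\qquad c_J\ge\frac12+\frac1{2r}.$$

By (8), the nonrandom part of $\sum\Gamma_j$, divided by $pr$, is at most

$$\frac{1.1+2\log s_1}{s}+\sum_{j\ge1}\frac{6.5+4\log s_j}{s_j}=\frac{1.1+2\log(4s^2)}{s}+\frac{13+8\log(8s^2)}{4s^2}<2.3.$$

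For the last inequality, both terms decrease for $s\ge6$ and may be evaluated at $s=6$. Finally, (4) gives $\psi(\lambda)-\psi(\lambda_0)\le3pr/11$. Altogether,

$$\sum_{j=0}^J(\xi_j-\Gamma_j)\ge\psi(\lambda)-N(\hat u)+\tfrac12\Delta(\hat u)-3pr,$$

and (11) yields (6). ∎

## 4. SAMPLE DEPTH

4.1. *Depth values.* We now use the family (2).

**THEOREM 2.** *Let $F$ be any distribution on $\mathbb R^p$. Fix $x$, and put $d=d_{HS}(x;F)$ and $\mu=nd$. Then $K_n$ is stochastically smaller than $Bi(n,d)$, inequality (1) holds, and*

$$0\le d-E\,d_{HS}(x;\hat F_n)\le6\sqrt{pd/n}.$$

*For each $t>0$, each of the two inequalities*

$$\mu-6\sqrt{p\mu}-\sqrt{2t\mu}\ \le\ K_n\ \le\ \mu+\sqrt{2t\mu}+t/3\tag{12}$$

*holds with probability at least $1-e^{-t}$.*

*Proof.* For every closed halfspace $H$ containing $x$, $K_n\le N(H)\sim Bi(n,F(H))$. Letting $F(H)$ decrease to $d$ proves the stochastic ordering. This gives the left side of (1) and, with Bernstein's inequality, the right side of (12).

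The right side of (1) follows from (3) and Theorem 1(a). Letting $\lambda\to0$ bounds the bias. Since $Ee^{-\lambda B}\le e^{-\lambda\mu+\lambda^2\mu/2}$ by (4), Markov's inequality gives the left side of (12). ∎

Put $a=3\sqrt p+\sqrt{t/2}$. Inverting (12) shows that

$$\Big[\ \frac1n\Big(\sqrt{K_n}-\sqrt{t/2}\Big)_+^2,\ \ \frac1n\Big(\sqrt{K_n+a^2}+a\Big)^2\ \Big]\tag{13}$$

covers $d_{HS}(x;F)$ with probability at least $1-2e^{-t}$, for all $F$, $n$ and $p$. Its expected length is at most $6a\sqrt{d/n}+4a^2/n$.

4.2. *Optimality.* Fix $x$, and let $\mathscr F_\alpha$ be the class of distributions on $\mathbb R^p$ with $d_{HS}(x;F)\le\alpha$.

**THEOREM 3.** *Let $n,p\ge1$, $0<\alpha\le1/2$ and $\eta=\min\{\alpha,\sqrt{p\alpha/n}\}$.*

(a) *With the infimum taken over all estimators $T$,*

$$\frac\eta{40}\le\inf_T\sup_{\mathscr F_\alpha}E|T-d_{HS}(x;F)|\le\sup_{\mathscr F_\alpha}E|d_{HS}(x;\hat F_n)-d_{HS}(x;F)|\le7\eta.$$

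(b) *There is a distribution $F_0$ with $d_{HS}(x;F_0)=\alpha$ and the following property. Every interval with coverage at least $0.9$ on $\mathscr F_\alpha$ has length at least $\eta/8$ with $F_0$-probability at least $0.6$.*

*Proof.* By Theorem 2,

$$E|K_n-\mu|=\mu-EK_n+2E(K_n-\mu)_+\le6\sqrt{p\mu}+E|B-\mu|\le7\sqrt{p\mu}.$$

Also $E|K_n-\mu|\le2\mu$. This proves the upper bound.

For the lower bounds take $x=0$ and fix $z\ne0$. Let

$$F_0=2\alpha\,\mathcal N(0,I_p)+(1-2\alpha)\delta_z,$$

for which the depth of the origin is $\alpha$. Put $y_0=\sqrt{2\log2}$ and $g(y)=\operatorname{sign}(y)\operatorname{sign}(|y|-y_0)$. For a standard Normal variable $G$ with distribution function $\Phi$,

$$Eg(G)=E[Gg(G)]=0,\qquad Eg(G)^2=1,\qquad E[g(G)1_{\{G\ge0\}}]=\tfrac32-2\Phi(y_0)<-\tfrac14.$$

Let $\varepsilon=\eta/(4\alpha)$. For a unit vector $v$ with $v^Tz<0$, obtain $F_v$ by multiplying the density of the Normal component of $F_0$ by $1+\varepsilon g(v^Ty)$. The halfspace $\{y:v^Ty\ge0\}$ shows that

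$$d_{HS}(0;F_v)\le\alpha-\alpha\varepsilon/2=\alpha-\eta/8.$$

Let $\bar P$ be the average of $F_v^n$ over $v$ uniform on the hemisphere. Take two independent such vectors $v,v'$ and put $\rho=v^Tv'$. The Hermite expansion of $g$ has no terms of degree zero or one. Therefore, for $Y\sim\mathcal N(0,I_p)$ and fixed $v,v'$, we have $E[g(v^TY)g(v'^TY)]\le\rho^2$. It follows that

$$1+\chi^2(\bar P,F_0^n)\le E(1+2\alpha\varepsilon^2\rho^2)^n\le Ee^{2n\alpha\varepsilon^2\rho^2}\le Ee^{p\rho^2/8}.$$

With $Y$ independent of $\rho$, the variable $\|Y\|^2\rho^2$ is distributed as $G^2$. By Jensen's inequality, the last expectation is at most $Ee^{G^2/8}=\sqrt{4/3}$. The total variation distance between $\bar P$ and $F_0^n$ is thus less than $1/5$.

For any $T$, one of $F_0^n(T\le\alpha-\eta/16)$ and $\bar P(T>\alpha-\eta/16)$ is consequently at least $2/5$. This proves (a).

An interval as in (b) contains a number not exceeding $\alpha-\eta/8$ with $\bar P$-probability at least $0.9$, and hence with $F_0^n$-probability at least $0.7$. It contains $\alpha$ with $F_0^n$-probability at least $0.9$. This proves (b). ∎

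No bias correction can therefore improve the worst-case order of the error. For a fixed confidence level of at least $0.9$, the worst-case length of (13) on $\mathscr F_\alpha$ has optimal order whenever $n\alpha\ge p$.

4.3. *Optimal halfspaces.* A sample usually has many optimal halfspaces. To select one, take any longest sublist $S$ whose convex hull omits $x$, and put

$$\hat u=\sigma(S),\qquad\hat H=\{z:\hat u^T(z-x)\le0\}.$$

By (3), $\hat H$ is $\hat F_n$-optimal. (If all observations equal $x$, it is the whole space.)

**THEOREM 4.** *For every $F$ on $\mathbb R^p$, fixed $x$ with depth $d$, and $t>0$, with probability at least $1-2e^{-t}$,*

$$F(\hat H)\le d+12\sqrt{\frac{pd}n}+6\sqrt{\frac{td}n}+\frac{10p+3t}n.$$

*Proof.* We have $\hat H\subset H_{\hat u}$ and $N(\hat u)=K_n$. Insert the right side of (12) in Theorem 1(b). ∎

Consider now a feature vector $Z\in\mathbb R^{p-1}$ and a label $Y\in\{-1,1\}$ with an arbitrary joint law. Let $F$ be the law of $X=Y(Z,1)$, and take $x=0$. The linear classifier with coefficients $u$ predicts $+1$ when $u^T(Z,1)\ge0$.

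Its error probability is at most $P(u^TX\le0)$. It also equals the limit of the corresponding probabilities when the intercept is increased by an amount tending to zero. Hence $d_{HS}(0;F)$ is the infimum $L^*$ of the error probabilities of linear classifiers.

Theorem 4 therefore applies to the following procedure: discard as few observations as possible to make the sample linearly separable, and maximize the margin on the rest. With probability at least $1-2e^{-t}$, its error exceeds $L^*$ by at most an absolute constant times

$$\sqrt{\frac{L^*(p+t)}n}+\frac{p+t}n.$$

This matches the classical lower bounds for arbitrary learning rules, of order $p/n$ when $L^*=0$ and $\sqrt{pL^*/n}$ when $p/n\lesssim L^*\le1/4$ [9, Chap. 14].

4.4. *Halfspace regions.* By (12), a fixed point of depth $\alpha$ lies with high probability in a shell of the sample regions. The shell spans $O(\sqrt{pn\alpha}+1)$ absolute depth levels. There is also a simultaneous statement, after a small contraction of the region.

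**PROPOSITION 2.** *Let $D=D_{HS}(\alpha;F)$ be nonempty, with centroid $x_0$. Let $0<\varepsilon<1$ and $t>0$. With probability at least $1-e^{-t}$, every point of $x_0+(1-\varepsilon)(D-x_0)$ has sample depth at least*

$$\alpha-\sqrt{\alpha/n}\,\Big(6\sqrt p+\sqrt{2t+2p\log(6/\varepsilon)}\Big).$$

*Proof.* Take $x_0=0$ and measure volume in the span of $D$. The set $L=D\cap(-D)$ has at least $2^{-p}$ times the volume of $D$ [19]. Choose a maximal set $\mathcal A\subset D$ for which the translates $y+(\varepsilon/2)L$, $y\in\mathcal A$, are disjoint.

These translates lie in $(1+\varepsilon/2)D$, so $|\mathcal A|\le(6/\varepsilon)^p$. Maximality gives $D\subset\mathcal A+\varepsilon D$. Comparing support functions, we obtain $(1-\varepsilon)D\subset\operatorname{conv}\mathcal A$.

Theorem 1 allows any lower bound for $V$. Thus the left side of (12) holds at each point of $\mathcal A$ with $\mu=n\alpha$. A union bound and the convexity of the sample regions complete the proof. ∎

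## 5. ILLUSTRATIONS

5.1. *The order of the bias is attained.* Let $p\ge2$ and $0<d\le1/2$. Spread mass $2d$ equally over $\pm e_1,\dots,\pm e_{p-1}$, and put the rest at $e_p$. The origin has depth $d$, and

$$K_n=\sum_{j<p}\min\big\{N(\{e_j\}),N(\{-e_j\})\big\}.$$

By the central limit theorem and uniform integrability,

$$nd-EK_n\sim\sqrt{(p-1)nd/\pi}\qquad(n\to\infty).$$

The best constant in (1) therefore lies between $1/\sqrt\pi$ and 6.

5.2. *Finite VC dimension is not enough.* Take a family of $k\ge2$ disjoint sets, each of probability $d=1/k$. Its VC dimension is one. As $n\to\infty$, the bias of the least count, divided by $\sqrt{nd}$, tends to the expected maximum of $k$ independent standard Normal variables. For large $k$, this is asymptotic to $\sqrt{2\log(1/d)}$.

5.3. *Two necessary restrictions.* Let $F$ be uniform on a circle in the plane. The longest arc without observations has probability of order $(\log n)/n$. Some points therefore have sample depth zero and population depth of this order. Hence (12), with fixed $t$, cannot hold simultaneously for all $x$.

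Next, place the circle in the plane $z_3=1$ of $\mathbb R^3$ and take $x=0$, so that $d=0$. An $\hat F_n$-optimal halfspace can contain almost all of the longest empty arc. Theorem 4 thus fails for an arbitrary choice of optimal halfspace.

## 6. DISCUSSION

Limit distributions of sample depth in fixed dimension were obtained by Massé [17]. Burr and Fabrizio [5] bound the uniform absolute error, and Brunel [4] bounds the Hausdorff error of the regions under conditions on $F$. When $d$ stays away from zero, the upper rate $\sqrt{p/n}$ is a standard consequence of VC theory.

At the other extreme, Hayakawa, Lyons and Oberhauser [15] proved that $\lceil3p/d\rceil$ observations give $K_n\ge1$ with probability at least $1/2$. Theorem 2 extends this absence of a logarithm to the whole lower tail of $K_n$. Proposition 2 adapts their passage from single points to convex bodies.

The case $L^*=0$ of the classification result is, up to constants, the optimal support vector bound of Bousquet, Hanneke, Moran and Zhivotovskiy [3]. Hanneke and Kontorovich [12] give agnostic bounds for learners which are themselves stable compression schemes. Error minimization is not stable in that sense, since deleting a correctly classified observation outside the basis can change the minimizer. Hanneke, Larsen and Zhivotovskiy [13] showed that, for some VC classes, every learner whose output stays in the class loses a factor $\sqrt{\log(1/L^*)}$. They avoid this factor, except for very small $L^*$, by voting. Theorem 4 shows that for linear classifiers a single halfspace attains the optimal order.

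Several ingredients of our proofs have earlier sources. Counting solutions by random deletion is the method of Clarkson and Shor [8], developed for optimization problems in [11, 18]. Haussler [14] used subsampling to remove a logarithm from packing numbers. Chaining with reference measures in place of nets appears in Audibert and Bousquet [1]. The new step here is a chain of approximations controlled on one side only, with the other side paid for by the drift. The lower bound uses a hidden direction with matched moments, as in Diakonikolas, Kane and Stewart [10]. Related lower bounds for testing halfspaces, with a logarithmic loss, are given in [2].

We have not determined the best constants. For small samples, the bounds of [6, 7] may give shorter intervals than (13). All the results concern sampling error, and none provides a fast algorithm for computing $K_n$.

## APPENDIX

We return to the setting of Proposition 1, with arbitrary closed convex sets $C(z)\subset\mathbb R^p$. Here $V(u)$ is the probability that $u$ violates a new constraint. For an integer $0\le k\le n$, let $\hat u_k$ be the least point of the closed set $\{u\in U:N(u)\le k\}$, when this set is nonempty. Thus $\hat u_k$ minimizes $f$ after the best possible removal of at most $k$ constraints.

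For $k\ge p$, the bounds of Calafiore [6] and of Campi and Garatti [7] control $nV(\hat u_k)-k$ to order $\sqrt{pk\log(ek/p)}$. Romao, Papachristodoulou and Margellos [21] obtain a sharper bound for a particular removal scheme, which need not minimize $f$. For optimal removal we have the following result.

**PROPOSITION 3.** *For each $t>0$, with probability at least $1-2e^{-t}$, either $\hat u_k$ is undefined or*

$$nV(\hat u_k)\le k+12\sqrt{pk}+5\sqrt{tk}+10p+2t.$$

*Proof.* Put $\mu=nd=(\sqrt k-\sqrt{t/2})_+^2$, so that $0\le k-\mu\le\sqrt{2tk}$. By Fatou's lemma, $\{u\in U:V(u)\le d\}$ is closed. If it is empty, take $\Theta=U$. Otherwise let $u^*$ be its least point, and take $\Theta=\{u\in U:u\prec u^*\}$. In both cases $V>d$ on $\Theta$.

If $u^*$ exists, Bernstein's inequality gives $N(u^*)\le k$ with probability at least $1-e^{-t}$. On this event, either $\hat u_k=u^*$, for which the claim is clear, or $\hat u_k\in\Theta$.

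It remains to treat the event $\hat u_k\in\Theta$, and we may assume that $\Theta$ is nonempty. On this event $\hat u_k$ is a sample solution, because it is the least point satisfying all the constraints that it satisfies. Off the event, replace it by $\sigma(\emptyset)$. Theorem 1(b) shows that, except on a set of probability at most $e^{-t}$, $\hat u_k\in\Theta$ implies

$$nV(\hat u_k)\le\mu+2(k-\mu)+12\sqrt{p\mu}+2\sqrt{2t\mu}+10p+2t.$$

The claim follows, since $3\sqrt2<5$. ∎

The bias bound also extends to losses other than indicators, with no Lipschitz or entropy condition.

**PROPOSITION 4.** *Let $\ell(u,z)\in[0,1]$ be jointly measurable, and lower semicontinuous and quasi-convex in $u\in\mathbb R^p$. Put $d=\inf_uE\ell(u,X_1)$. Then*

$$0\le d-E\inf_u\frac1n\sum_{i=1}^n\ell(u,X_i)\le6\sqrt{pd/n}.$$

*Proof.* The left inequality is immediate. Attach to each $X_i$ an independent variable $\tau_i$, uniform on $[0,1]$. Use the closed convex sets $C(z,\tau)=\{u:\ell(u,z)\le\tau\}$ and the objective $f(u)=\|u\|$. Then $V(u)=E\ell(u,X_1)$, and for every $u$,

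$$\sum_{i=1}^n\ell(u,X_i)=E\big(N(u)\mid X_1,\dots,X_n\big)\ge E\big(\min_wN(w)\mid X_1,\dots,X_n\big).$$

The minimum of $N$ is attained by applying $\sigma$ to a longest avoidable sublist. Letting $\lambda\to0$ in Theorem 1(a) gives $E\min_wN(w)\ge nd-6\sqrt{pnd}$. ∎
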